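\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{tikz}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\renewcommand{\bibsection}{\section{Bibliography}}

\title{Feasible Estimation of Diffusion Parameters in Networks:\\
A Computational Threshold at the Rate $N^{-1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Maximum Likelihood estimation (MLE) is the benchmark for precision in network diffusion models, but it can rarely be carried out. In the model of \citet{BCDJ}, the researcher sees who adopts a product and does not see who has heard of it. The likelihood is a sum over all the ways in which the news could have travelled. With only three periods, the approximation of this sum in \citet{trim} took between 480 and 752 hours per village. \citet{source} therefore estimates the adoption probability $p$ and the diffusion probability $q$ from moment conditions for each agent's first opportunity to participate. The question behind this proposal is whether some computable estimator can stand in for the MLE, and how much precision must be lost if none can.

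I show that the loss can be almost total, and I locate the point at which this stops being possible. Let $N$ be the number of agents and call a procedure feasible if it runs in time polynomial in $N$. The negative results assume that learning parity with noise (LPN) is subexponentially hard, a standard hypothesis in cryptography. The positive results are unconditional.

First, near every value of $(p,q)$ and for every horizon $T\ge3$, there are networks on which the MLE of $q$ converges at a polynomial rate $N^{-a}$, while \emph{no feasible estimator converges at any polynomial rate}. This covers trimming, simulated moments, message passing and Markov chain Monte Carlo, as long as they run in polynomial time. On the same networks, the non-aggregated moment estimator of \citet{source} has the best feasible rate up to a constant.

Second, for suitable $(p,q)$ the exponent $a$ can be any number below $1/4$, and for $T=3$ the value $1/4$ is exact. On an arbitrary network, if any procedure has error $N^{-a}$ with $a>1/4$, then moment conditions and one convex programme produce $O(\log N)$ candidates for $q$, one of which has polynomially small error. More precisely, the best exponent that can be guaranteed in polynomial time lies between $\frac15(2a-\frac12)_+$ and $(2a-\frac12)_+$. Three periods is the shortest horizon at which the question arises, since with two periods the outcomes are independent.

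Two lines of earlier work are relevant. The first shows that exact reception probabilities \citep{CWW} and approximate posterior probabilities \citep{DL} are hard to compute in the worst case, and develops substitutes such as message passing \citep{Lokhov}. Those hardness results leave open whether two parameters can be estimated precisely from data that the model itself has generated. The second line studies gaps between statistical and computational limits, mostly for high-dimensional parameters \citep{BR,Wein}. Closest in mechanism is \citet{DDKWZ}. They show, for statistical query algorithms and low-degree tests, that label noise hides a halfspace of mass $\varphi$ until there are about $\varphi^{-2}$ observations, although about $\varphi^{-1}$ identify it. Here, informed agents who decline to participate play the role of label noise. I am not aware of an earlier computational lower bound on the rate of estimation in the present model.

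Several tools are borrowed. Writing a conjunction as an average of parities is a standard device. My encoding of LPN equations combines the block gadget and secret re-randomisation described by \citet{BBTV} with the Vandermonde matrix of \citet{JLS}. The convex objective is the matching loss of \citet{AHW}; see also \citet{KKKS}. The model adds difficulties of its own: transmission is random, early adopters reveal part of the latent state, and with many villages the low-order part of the signal is detectable and cannot be discarded.

Section 2 states the model. Section 3 constructs the networks on which the MLE has no feasible substitute, and Section 4 presents the new estimator. Section 5 compares the two results and Section 6 concludes. The proofs are in the Appendix.

\section{The Model}

There are $N$ agents in an undirected network $G$, which may consist of several villages with no links between them. Some agents, the injection points (IPs), are informed at the outset. Write $\theta=(p,q)$ and $z=1-q$. Assumptions 1 to 4 describe the model of \citet{source}, where $T=4$.

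\medskip
\textbf{Assumption 1:} Exogenous network.\\
The network and the IPs are observed. They may be fixed or random. Their law does not depend on $\theta$, and they are independent of the draws below.

\medskip
\textbf{Assumption 2:} Timing.\\
In each period $t=1,\dots,T$, newly informed agents decide whether to participate. If $t<T$, this is followed by information exchange $t$.

\medskip
\textbf{Assumption 3:} Participation.\\
An agent decides only once, and participates with probability $p$, independently of everything else. Dates of participation are observed. The information status of non-IPs is not.

\medskip
\textbf{Assumption 4:} Information exchange.\\
In each exchange, every agent who is already informed sends the information to each neighbour independently with probability $q$.

\medskip
\textbf{Assumption 5:} Injection points.\\
The share of IPs among the $N$ agents is bounded away from zero.

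\medskip\noindent
Assumption 5 is also used in the consistency argument for the two-moment estimator of \citet{source}. Under it the IPs deliver $p$ at the rate $N^{-1/2}$, so the parameter at issue is $q$.

A \emph{design} is a sequence of such networks with $N\to\infty$ and $T$ fixed. Parameter sets $\Theta$ are compact rectangles in $(0,1)^2$ with non-empty interior. A \emph{procedure}, which may be randomised, reports a finite union of intervals $\hat C\subset[0,1]$ with rational endpoints and total length $|\hat C|$. It \emph{attains the exponent} $a$ on $\Theta$ if
\[
\inf_{\theta\in\Theta}P_\theta\big(q\in\hat C,\ |\hat C|\le N^{-a}\big)\to1 .
\]
A point estimator is treated as the interval of length $N^{-a}$ around it.

\medskip
\textbf{Hypothesis LPN.}
There are $\eta\in(0,\frac12)$ and $\alpha\in(\frac12,1)$ for which the following holds for all large $\ell$. Draw $\mathbf s$ uniformly from $\F_2^\ell$. Consider independent samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)$, with $\mathbf a$ uniform on $\F_2^\ell$ and $e\sim\mathrm{Bernoulli}(\eta)$. No circuit of size $2^{\ell^\alpha}$ distinguishes them from uniform samples with advantage greater than $2^{-\ell^\alpha}$.

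\medskip\noindent
The advantage is the absolute difference between the two acceptance probabilities. This level of hardness is assumed, for example, by \citet{YZWGL}. The fastest known algorithm takes time $2^{O(\ell/\log\ell)}$ \citep{BKW}.

\section{Networks without a Feasible Substitute for the MLE}

\subsection{The Villages}

Fix $T\ge3$, $v\in[0,1)$, $\gamma\in(1/\alpha-1,1)$ and a constant $\tau\in(0,1)$ to be chosen below. For $k\to\infty$ put
\[
M=\lceil\tau^{-k}\rceil,\quad m=\lceil k^\gamma\rceil,\quad B=4^m,\quad n=kB,\quad d=\lceil k/\log k\rceil .
\]
There are $V=\lceil M^{v/(1-v)}\rceil$ independent villages, each built as follows.
\begin{itemize}
\item Layers $0,\dots,T-3$ have $M$ agents each, and consecutive layers are completely linked. Layer $0$ consists of the IPs.
\item There are $d$ \emph{anchors}, each linked to all of layer $T-3$.
\item There are $n$ \emph{intermediaries}, each linked to one fixed agent of layer $T-3$. They are divided into $k$ blocks of size $B$.
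\item There are $M$ \emph{final agents}. Each is linked to all anchors and to one intermediary per block, chosen uniformly and independently. These $k$ intermediaries form her \emph{portfolio} $A$.
\end{itemize}
Thus $k$ is of order $\log N$, $n=N^{o(1)}$, $V=N^{v+o(1)}$ and $M=N^{1-v+o(1)}$. The share of IPs tends to $1/(T-1)$.

\begin{figure}[ht]
\centering
\caption{Part of a village with $T=3$ and two blocks}
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=2pt}]
\node (ip) at (0,0) {IP};
\node (j1) at (3,1.8) {$j_1$};
\node (j2) at (3,1) {$j_2$};
\node[rectangle] (an) at (3,0) {anchor};
\node (j3) at (3,-1) {$j_3$};
\node (j4) at (3,-1.8) {$j_4$};
\node (i1) at (6,.7) {$i_1$};
\node (i2) at (6,-.7) {$i_2$};
\foreach \x in {j1,j2,an,j3,j4} \draw[dashed] (ip)--(\x);
\foreach \x in {j1,an,j3} \draw[dashed] (i1)--(\x);
\foreach \x in {j2,an,j3} \draw[dashed] (i2)--(\x);
\end{tikzpicture}
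\end{figure}

\subsection{Information Reception Probabilities}

Except with probability at most $Nz^M$, all anchors and all agents in layers $1,\dots,T-3$ are informed at their first opportunity. Suppose that this happens, and let $X_j=1$ if intermediary $j$ is informed at hers. The $X_j$ are independent Bernoulli$(q)$ variables. Given $X$, a final agent with portfolio $A$ participates in period $T$ with probability
\begin{equation}\label{f}
p(1-f_A),\qquad f_A=z^d\prod_{j\in A}z^{X_j}.
\end{equation}
To a researcher who knows $X$, the final agents of a village supply information about $q$ of roughly $M\,E[f_A^2]\approx M\rho^k$, where
\[
\rho=E[z^{2X_j}]=z+qz^2 .
\]
If $M\rho^k$ is much larger than $n$, the likelihood singles out $X$, and the MLE enjoys the same precision.

Now consider a researcher who is told $X_j$ for all but a share $\nu$ of the intermediaries, each of the remaining ones being uninformed with probability $2^{-L}$. This can be made compatible with the observed participation decisions whenever $L\ge1$ is an integer and
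\begin{equation}\label{nu}
0<\nu<\min\Big\{2^Lz(1-pq),\ \frac{q(1-p)}{1-2^{-L}}\Big\}.
\end{equation}
Her conditional mean of $z^{X_j}$ has second moment
\[
\sigma=\rho-\nu q^22^{-L}(1-2^{-L})<\rho .
\]
The squared conditional means of the $f_A$ therefore add up to roughly $M\sigma^k$. For $\sigma<\tau<\rho$ this tends to zero, while $M\rho^k$ grows polynomially. Define
\[
\kappa(\theta)=\sup_{L,\nu}\ \frac12\Big(1-\frac{\log\rho}{\log\sigma}\Big)>0,
\]
where the supremum is subject to \eqref{nu}. At the estimate $(0.16,0.79)$ quoted in \citet{source}, the choice $L=2$ gives $\kappa>0.11$. If $p=z=2^{-L}$ and $\nu\uparrow1-p$, then $\rho\ge z$ and $\sigma\to z(1+qz-q^4)\le5z^2$. Hence
\begin{equation}\label{quarter}
\liminf_{L\to\infty}\kappa(2^{-L},1-2^{-L})\ge\tfrac14 .
\end{equation}

\subsection{Rates of Convergence}

The \emph{non-aggregated estimator} minimises $\sum_i(Y_i-E_\theta[Y_i\mid G])^2$ over $\Theta$, where $Y_i$ is the outcome of agent $i$ in the first period in which she could participate.

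\begin{theorem}\label{hard}
Let $T\ge3$, $\theta_0\in(0,1)^2$, $v\in[0,1)$ and $0<a<\frac v2+(1-v)\kappa(\theta_0)$. There are a constant $\tau$ and a rectangle $\Theta$ with $\theta_0$ in its interior such that the design above has the following properties.
\begin{enumerate}
\item[(i)] The MLE, taken over any compact rectangle $\Theta'$ with $\Theta\subset\Theta'\subset(0,1)^2$, attains the exponent $a$ on $\Theta$.
\item[(ii)] The non-aggregated estimator has error $O_P((Vn)^{-1/2})$, uniformly on $\Theta$. Here $Vn=N^{v+o(1)}$.
\item[(iii)] Assume Hypothesis LPN. Fix $p$ in its range in $\Theta$ and draw $q$ uniformly from its range. For every feasible procedure, even one that knows $p$, and every sequence $w_N>0$,
\[
P\big(q\in\hat C,\ |\hat C|\le w_N\big)\le C\,w_N\sqrt{Vn}+o(1),
\]
where the constant $C$ does not depend on the procedure.
\end{enumerate}
\end{theorem}

\noindent
With $v=0$ there is a single village. For every $b>0$, the probability that a feasible estimator comes within $N^{-b}$ of $q$ then tends to zero. With $v>0$ there are many independent villages. Feasible estimators converge at roughly $V^{-1/2}$ at best, as if each village were a single observation, and the MLE is polynomially faster.

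\section{The Convex Moment Estimator}

In this section $T=3$ and the network is arbitrary. The \emph{first layer} consists of the non-IPs $j$ with $s_j\ge1$ links to IPs, and $X_j$ indicates that $j$ is informed in the first exchange. The \emph{second layer} consists of the other non-IPs with a link to the first layer. For such an agent $i$, let $K_i$ be the sum of $X_j$ over her first-layer neighbours and let $Y_i$ be her outcome in period 3. Given $G$ and $X$, the $Y_i$ are independent with means $p(1-z^{K_i})$.

Fix $\Theta$, an exponent $a>\frac14$ and a target $0<b<\delta/5$, where $\delta=2a-\frac12$. Choose $b'\in(b,\delta/5)$ and put $r=3\delta/5$ and $h=N^{-b'}$. Let $D=O(\log N)$ be the least integer with $(1-q^2)^D\le N^{-3}$ throughout $\Theta$. Let $[\lambda_-,\lambda_+]$ be the range of $-\log z$, and let $\hat p$ be the participation rate of the IPs, projected on the range of $p$.

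\subsection{Moment Conditions for IP-Neighbours}

For $s\le D$, let $\bar Y_{s,t}$ be the share of the first-layer agents with $s_j=s$ who start participating in period $t$. Whenever they are defined, take
\begin{equation}\label{first}
(1-\bar Y_{s,2}/\hat p)^{1/s}\qquad\text{and}\qquad(\bar Y_{s,3}/\hat p)^{1/s}
\end{equation}
as candidates for $z$. One of them is accurate if many first-layer agents miss their first opportunity.

\subsection{The Objective Function}

If few of them miss it, I treat their statuses as sparse nuisance parameters. Retain the second-layer agents with at most $D$ first-layer neighbours. With $j\sim i$ ranging over these neighbours, define
\begin{equation}\label{Q}
u_i=\sum_{j\sim i}(\lambda-\xi_j),\qquad
\hat Q(\lambda,\xi)=\sum_{i\text{ retained}}\big[\hat p\,(u_i+e^{-u_i})-Y_iu_i\big].
\end{equation}
The derivative of the $i$-th term in $u_i$ is $\hat p(1-e^{-u_i})-Y_i$, so the gradient of $\hat Q$ consists of sums of individual moment conditions. Minimise $\hat Q$, to within an additive error of one, subject to
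\[
\lambda_-\le\lambda\le\lambda_+,\qquad0\le\xi_j\le\lambda,\qquad\sum_j\xi_j\le2\lambda_+N^r .
\]
The objective is convex and has polynomially bounded gradient on this polytope, so the minimisation takes polynomial time. Let $\hat u_i$ be the fitted values.

\subsection{Identification}

The programme does not identify $\lambda$ by itself, because the $\xi_j$ can absorb a change of scale. Identification comes from the fact that the true $u_i$ are integer multiples of $-\log z$. Among the retained agents with $\hat u_i\ge\lambda_-/2$, if there are any, choose $i^*$ to maximise
\begin{equation}\label{window}
\sum_{i':\,|\hat u_{i'}-\hat u_i|\le2h}e^{-\hat u_{i'}} .
\end{equation}
Add $\exp(-\hat u_{i^*}/K)$, $K=1,\dots,D$, to the candidates for $z$. There are now at most $3D$ candidates for $q=1-z$. Report the union of the intervals of length $N^{-b}/(3D)$ centred on them, with endpoints rounded inwards.

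\subsection{Consistency}

\begin{theorem}\label{easy}
Let $T=3$ and consider any design. Suppose that some procedure, feasible or not, attains an exponent $a>\frac14$ on $\Theta$. Then for every $0<b<\frac15(2a-\frac12)$, the feasible procedure of this section attains the exponent $b$ on $\Theta$.
\end{theorem}

\noindent
There is no restriction on degrees, cycles, village sizes or the number of villages.

\section{Comparison}

Let $b^*(a)$ be the supremum of the $b\ge0$ with the following property: for every design with $T=3$ and every $\Theta$ on which some procedure attains the exponent $a$, a feasible procedure attains the exponent $b$.

\begin{theorem}\label{threshold}
Under Hypothesis LPN, for $0<a<\frac12$,
\[
\tfrac15\big(2a-\tfrac12\big)_+\ \le\ b^*(a)\ \le\ \big(2a-\tfrac12\big)_+ .
\]
In particular, $b^*(a)>0$ if and only if $a>\frac14$, and $b^*(a)<a$ throughout. The upper bound holds at every horizon $T\ge3$.
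\end{theorem}

\noindent
The value $\frac14$ has an informal explanation. Suppose that a share $\varphi$ of the agents is exposed to the news in the last exchange without receiving it. These agents carry information about $q$ of order $N\varphi$, but they look exactly like informed agents who decline. They move aggregate participation by $N\varphi$, against noise of size $\sqrt N$. If $N\varphi$ is well above $\sqrt N$, moment conditions detect them. If it is well below, finding them can be as hard as solving noisy linear equations. Information of order $\sqrt N$ corresponds to an error of $N^{-1/4}$.

\section{Conclusion}

Under Hypothesis LPN, no feasible estimator matches the rate of the MLE on all networks, at any horizon of three or more periods. There are networks on which the MLE is far more precise than first-opportunity moments and yet no feasible method improves on their rate. With three periods, a polynomial rate can be guaranteed in polynomial time exactly when the attainable exponent exceeds $\frac14$.

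The lower bounds concern constructed networks and do not show that the surveyed villages are hard. The threshold $\frac14$ is the one that holds across all parameter values, and the threshold at a given $(p,q)$ may be lower. I have not closed the factor of five in Theorem \ref{threshold}, nor proved a counterpart of Theorem \ref{easy} for $T\ge4$.

\section{Appendix - Proofs of Theorems 1, 2 and 3}

The letters $c$ and $C$ denote positive constants that may change from line to line. All bounds are uniform over the parameter rectangles and hold for large $N$. A quantity is \emph{negligible} if it is $O(N^{-J})$ for every $J$. I use that the Fisher information $\mathcal I(q)$ obeys the chain rule and does not increase when variables are discarded. By Cauchy--Schwarz,
\begin{equation}\label{CS}
\sum_y|\partial_qP_q(y)|\le\sqrt{\mathcal I(q)} .
\end{equation}

\subsection{Proof of Theorem 1}

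Choose $L$ and $\nu$ satisfying \eqref{nu} at $\theta_0$, and $\tau\in(\sigma,\rho)$, such that
\begin{equation}\label{choice}
2a<v+(1-v)\Big(1-\frac{\log\rho}{\log\tau}\Big).
\end{equation}
Choose $\epsilon\in(0,1)$ with $\sigma+4\epsilon<\tau$. Keeping $L,\nu,\tau,\epsilon$ fixed, take $\Theta$ so small that all these strict inequalities hold on it.

Forcing the anchors and the layers $1,\dots,T-3$ to be informed at their first opportunity changes the law of the data by a negligible amount in total variation. It therefore also changes Hellinger affinities and the moments of bounded variables negligibly. I compute in the forced model. There \eqref{f} holds, and the intermediaries are independent with the following law:
\begin{equation}\label{table}
\begin{array}{c|ccc}
&\text{joins in period }T-1&\text{joins in period }T&\text{does not join}\\\hline
X_j=1&pq&0&q(1-p)\\
X_j=0&0&zpq&z(1-pq)
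\end{array}
\end{equation}
Given $X$, the pairs $(A_i,Y_i)$ of the final agents of a village are i.i.d.\ and independent of the other outcomes. I write $E_A$ for the average over a uniform portfolio.

\subsubsection{The Maximum Likelihood Estimator}

\begin{proof}[Proof of (i)]
Let $\theta\in\Theta$ be the true value. Call $x\in\{0,1\}^n$ \emph{typical} if its share of ones is within $1/k$ of $q$ in each block. By Hoeffding's inequality, $X$ is atypical with negligible probability. Take a typical $x$, any $x'$ and any $\theta'\in\Theta'$. Let $\Delta_A$ be the participation probability \eqref{f} under $(\theta,x)$ minus that under $(\theta',x')$. I claim that
\begin{equation}\label{sep}
E_A\Delta_A^2\ge\rho^ke^{-o(k)}\times
\begin{cases}(q-q')^2&\text{if }x'=x,\\1&\text{if }x'\ne x.\end{cases}
\end{equation}
Choose $j_0,j_1$ in one block with $(x_{j_0},x_{j_1})=(0,1)$. If $x'\ne x$, choose them so that $(x'_{j_0},x'_{j_1})\ne(0,1)$, which is possible because $x$ takes both values in every block. Choose $l_0,l_1$ in another block with $(x_{l_0},x_{l_1})=(0,1)$.

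Fix the portfolio outside these two blocks. Let $F$ be $z^d$ times the product of $z^{x_j}$ over its $k-2$ members, and let $\Delta(j,l)$ be the value of $\Delta_A$ when it is completed by $j$ and $l$. Then
\[
\Delta(j,l_1)-\Delta(j,l_0)=pqFz^{x_j}-F'\,(z')^{x'_j}
\]
for a number $F'$ that does not depend on $j$. With $\varrho=(z')^{x'_{j_1}-x'_{j_0}}$, eliminating $F'$ gives
\[
\big[\Delta(j_1,l_1)-\Delta(j_1,l_0)\big]-\varrho\big[\Delta(j_0,l_1)-\Delta(j_0,l_0)\big]=pqF(z-\varrho).
\]
So one of the four values is at least $cF|z-\varrho|$ in modulus, and
\[
E_A\Delta_A^2\ge cB^{-2}(z-\varrho)^2z^{2d}(\rho-1/k)^{k-2}.
\]
Here $\varrho=z'$ if $x'=x$, and $\varrho\in\{1,1/z'\}$ otherwise. Since $\log B$ and $d$ are $o(k)$, \eqref{sep} follows.

The Hellinger affinity of two Bernoulli laws whose means differ by $\Delta$ is at most $1-\Delta^2/2$. Given $x$ and $x'$, the affinity of the two laws of a village's data is thus at most $\exp(-ME_A\Delta_A^2/2)$. For mixtures with weights $\pi_x$ and $\pi'_{x'}$, the affinity is at most the sum of these affinities with weights $\sqrt{\pi_x\pi'_{x'}}$. Also $\sum_x\sqrt{\pi_x\pi'_x}\le1$. The affinity between $\theta$ and $\theta'$ for one village is therefore at most
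\[
e^{-H(q-q')^2}+4^ne^{-H}+\text{negligible},\qquad H=M\rho^ke^{-o(k)} .
\]
As $\tau<\rho$, we have $H\ge N^c$, and the middle term is negligible as well. For $V$ villages the affinity is at most $e^{-VH(q-q')^2}$ plus a negligible term.

Put $t_N=(VH)^{-1/2}\log N$. If $|q'-q|\ge t_N$, Markov's inequality for the square root of the likelihood ratio of $\theta'$ to $\theta$ shows that this ratio exceeds $\frac12$ with negligible probability. The likelihood is a sum of products of $O(N^2)$ factors $p,1-p,q,z$, so its logarithm is $O(N^2)$-Lipschitz on $\Theta'$. A union bound over a grid of mesh $N^{-3}$ now shows that the MLE has error at most $2t_N$ with probability tending to one. By \eqref{choice}, $t_N=o(N^{-a})$.
\end{proof}

\subsubsection{The Non-aggregated Estimator}

\begin{proof}[Proof of (ii)]
Pool the villages and group the agents into the layers $0,\dots,T-3$, the anchors, the intermediaries and the final agents. By symmetry, the $N_g$ members of group $g$ have a common mean $\mu_g(\theta)$. Up to negligible terms it is $p$ for the layers and anchors, $pq$ for the intermediaries, and $p(1-z^d(1-q^2)^k)$ for the final agents. Up to a constant, the objective is $\sum_gN_g(\bar Y_g-\mu_g(\theta))^2$.

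At the true value each term has bounded expectation. For all groups but the last this follows from independence. For the final agents the expectation is at most
\[
C+M\,E[(E_Af_A)^2]\le C+M\big((1-q^2)^2+1/B\big)^k=O(1),
\]
since $(1-q^2)^2=(Ez^{X_j})^2\le\sigma<\tau$ by Jensen's inequality. The minimised objective is thus $O_P(1)$, which gives $\mu_g(\hat\theta)-\mu_g(\theta)=O_P(N_g^{-1/2})$ for every $g$. Apply this to the $VM$ IPs and the $Vn$ intermediaries.
\end{proof}

\subsubsection{A Surrogate Model}

For (iii) I construct a model that carries little information about $q$, and then show that feasible procedures cannot tell it from the true one. Consider a single village.

\emph{Masking.} Independently mask each intermediary who does not join. Do so with probability $\nu2^{-L}/(z(1-pq))$ if $X_j=0$, and with probability $\nu(1-2^{-L})/(q(1-p))$ if $X_j=1$. Both numbers are below one by \eqref{nu}. In each block, then unmask fewer than $2^m$ agents, in order of their indices, so that the number still masked is a multiple of $2^m$.

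The \emph{record} consists of the outcomes of all non-final agents, the masked set, and $X_j$ for the unmasked intermediaries. By \eqref{table}, given the record, the masked $X_j$ are independent and equal zero with probability $2^{-L}$. I may therefore write $X_j=\mathbf 1\{U_j\ne0\}$ with $U_j$ independent and uniform on $\F_2^L$.

Let $\omega_j=z^{X_j}$ if $j$ is unmasked and $\omega_j=z+q2^{-L}$ if she is masked. Call the record \emph{regular} if the average of $\omega_j^2$ is at most $\sigma+\epsilon$ in every block. Before the unmasking step the $\omega_j^2$ are i.i.d.\ with mean $\sigma$, and that step moves a block average by at most $2^{-m}$. Irregular records thus have negligible probability.

\emph{Parities.} Given $A$, draw independently for each masked $j\in A$ a vector $c_j$, which is zero with probability $z$ and otherwise uniform on $\F_2^L$. Call $j$ \emph{active} if $c_j\ne0$. Then $P(c_j=0)=\omega_j$ and $E_c(-1)^{\langle c_j,U_j\rangle}=z^{X_j}$. Hence
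\[
f_A=\phi_AE_c[\chi],\qquad
\phi_A=z^d\prod_{j\in A\text{ unmasked}}\omega_j,\qquad
\chi=(-1)^{\sum_j\langle c_j,U_j\rangle}.
\]
Split $f_A=f_A^{\hi}+f_A^{\lo}$, where $f_A^{\hi}$ is the contribution of the event that at least $2d$ agents are active. Both parts are at most $z^d=o(1)$ in modulus. Markov's inequality for $\epsilon^{\#\text{active}}$ gives
\[
|f_A^{\lo}|\le\phi_AP(\#\text{active}<2d)\le e_A:=\epsilon^{-2d}\prod_{j\in A}(\omega_j+\epsilon).
\]
Since $(\omega_j+\epsilon)^2\le\omega_j^2+3\epsilon$, every regular record satisfies
\begin{equation}\label{small}
M\,E_Ae_A^2\le M\epsilon^{-4d}(\sigma+4\epsilon)^k\le N^{-c_0}
\end{equation}
for a constant $c_0>0$. In the \emph{surrogate model}, final agents participate with probability $p(1-f_A^{\lo})$, and everything else is unchanged.

\begin{lemma}\label{surrogate}
In the surrogate model, with $q$ drawn as in (iii), every procedure satisfies $P(q\in\hat C,\ |\hat C|\le w)\le Cw\sqrt{Vn}$.
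\end{lemma}

\begin{proof}
Add $X$, the initial masks and $U$ to the data of a village. The status, outcome and initial mask of an intermediary take six values. Their probabilities are smooth in $q$ and bounded away from zero, so these variables carry information $O(n)$. Given them, the laws of $U$, of the portfolios and of the other non-final outcomes are free of $q$.

The function $f_A^{\lo}$ is a signed sum of terms $\phi_AP(c)$, each a product of at most $k+d$ factors with bounded logarithmic derivative. Thus $|\partial_qf_A^{\lo}|\le Ck\min\{e_A,1\}$. By \eqref{small} and the negligible probability of irregular records, the final agents add information $o(1)$. For the whole sample, $\mathcal I(q)\le CVn$.

Let $I$ be the range of $q$, and condition on any internal randomness of the procedure. By \eqref{CS}, the probability in question is at most
\[
\frac w{|I|}\sum_y\sup_{q\in I}P_q(y)\le\frac w{|I|}\Big(1+\int_I\sqrt{\mathcal I(q)}\,dq\Big)\le Cw\sqrt{Vn}.\qedhere
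\]
\end{proof}

\subsubsection{The Reduction}

Given the record and $U$, let $P^0$, $P^{\hi}$, $P^{\lo}$ and $P^1$ be the laws of a pair $(A,Y)$ when $f_A$ in \eqref{f} is replaced by $0$, $f_A^{\hi}$, $f_A^{\lo}$ and $f_A$, respectively.

\begin{lemma}\label{reduction}
Assume Hypothesis LPN. Fix $\theta\in\Theta$ and a record. In each block that has masked agents, call $2^m$ of them exposed and fix their $U_j$. Draw the other $U_j$ uniformly. Then a circuit of size polynomial in $N$ has negligible advantage in distinguishing up to $M$ draws from $P^{\hi}$, with common $U$, from as many draws from $P^0$. The bound is uniform in all the fixed quantities.
\end{lemma}

\begin{proof}
Let $\ell=dm$. Since $\alpha(1+\gamma)>1$, we have $\ell^\alpha/\log N\to\infty$. Circuits of polynomial size therefore have negligible advantage against LPN in dimension $\ell$. I convert LPN samples into pairs $(A,Y)$.

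Let $\F$ be the field with $2^m$ elements. Embed $\F_2^L$ in $\F$ and identify $\F^d$ with $\F_2^\ell$, both $\F_2$-linearly. Assign distinct $\zeta_\beta\in\F$ to the blocks and put $\Gamma_\beta=(1,\zeta_\beta,\dots,\zeta_\beta^{d-1})$. Any $d$ of these vectors form a basis of $\F^d$.

Call an agent \emph{hidden} if she is masked and not exposed. The number of hidden agents in a block is a multiple of $2^m$. Give them labels $\psi_j\in\F$ so that all labels are equally frequent within each block. Draw independent uniform $\tilde U_j\in\F_2^L$ for hidden $j$, and put $\tilde U_j=U_j$ for exposed $j$. Each pair is generated as follows.
\begin{enumerate}
\item Draw $A$ and the $c_j$. If fewer than $2d$ agents are active, or fewer than $d$ hidden agents are active, output $A$ and an independent $Y\sim\mathrm{Bernoulli}(p)$.
\item Otherwise let $\mathcal B$ be the set of blocks whose member of $A$ is hidden and active, and let $c_\beta\ne0$ be her vector. Take a fresh sample $(\mathbf a,y)$ and choose $(\psi_\beta)_{\beta\in\mathcal B}$ uniformly among the solutions of
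\[
\sum_{\beta\in\mathcal B}\psi_\beta c_\beta\Gamma_\beta=\mathbf a .
\]
In each $\beta\in\mathcal B$, replace the member of $A$ by a uniformly chosen hidden agent of that block with label $\psi_\beta$, who inherits $c_\beta$.
\item Put $\hat\chi=(1-2\eta)^{-1}(-1)^{y+\sum_j\langle c_j,\tilde U_j\rangle}$. Output the new $A$ and $Y\sim\mathrm{Bernoulli}(p(1-\phi_A\hat\chi))$. This is a valid probability because $\phi_A\le z^d$.
\end{enumerate}
The linear map in step 2 is onto because $|\mathcal B|\ge d$. As $\mathbf a$ is uniform, the $\psi_\beta$ are independent and uniform, and step 2 preserves the law of $(A,c)$. If $y$ is uniform, $\hat\chi$ has conditional mean zero and the output has law $P^0$.

Suppose instead that the samples have secret $\mathbf s$. For hidden $j$ in block $\beta$, define $U_j$ by
\[
\langle c,U_j\rangle=\langle\psi_jc\,\Gamma_\beta,\mathbf s\rangle+\langle c,\tilde U_j\rangle\qquad\text{for all }c\in\F_2^L .
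\]
The right side is linear in $c$, so $U_j$ is well defined. These vectors are independent and uniform because the $\tilde U_j$ are. In step 3,
\[
\sum_j\langle c_j,U_j\rangle=\langle\mathbf a,\mathbf s\rangle+\sum_j\langle c_j,\tilde U_j\rangle,
\]
so the mean of $\hat\chi$ over the noise in $y$ is $\chi$.

Given $\mathbf s$ and $\tilde U$, the outputs are therefore i.i.d., and their law differs from $P^{\hi}$ only through the event that at least $2d$ agents, but fewer than $d$ hidden ones, are active. On that event $A$ contains more than $d$ exposed agents, which has negligible probability, at most $2^k(2^m/B)^d=2^{k-\ell}$. With its probabilities hard-wired to $N$ binary digits, the conversion is a circuit of polynomial size and incurs only a further negligible error.
\end{proof}

\begin{proof}[Proof of (iii)]
I first show that the true and surrogate data of one village can be distinguished only with negligible advantage. Fix $\theta$, a regular record and a circuit of polynomial size. Given $U$, the signed measure
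\[
\Lambda=P^1-P^{\hi}=P^{\lo}-P^0
\]
has total mass zero and values $\Lambda(A,y)=\pm B^{-k}pf_A^{\lo}$. The true and surrogate laws of the $M$ pairs are the cases $\Pi=P^{\hi}$ and $\Pi=P^0$ of
\[
(\Pi+\Lambda)^{\otimes M}=\sum_{S\subset\{1,\dots,M\}}\Lambda^{\otimes S}\otimes\Pi^{\otimes S^c}.
\]
In either case the densities of the summands with respect to $\Pi^{\otimes M}$ are orthogonal. Their squared norms are at most $(CE_Ae_A^2)^{|S|}$, because participation probabilities under $\Pi$ are bounded away from zero and one. Fix an integer $J$. By \eqref{small}, for every $U$ the sum of the terms with $|S|>J$ has total variation at most
\[
\Big(\sum_{s>J}(CN^{-c_0})^s\Big)^{1/2}=O(N^{-c_0J/2}).
\]

Now take $|S|\le J$. Integrate the output of the circuit against the difference of the two $S$-terms, and average over $U$. To bound the result, fix the pairs $(A_i,Y_i)_{i\in S}$, which can be done in $(2B^k)^{|S|}$ ways. Since $J\le2^m$, there is a choice of exposed agents that includes all masked members of these portfolios. Condition on the $U_j$ of the exposed agents. This determines the weight $\prod_{i\in S}\Lambda(A_i,Y_i)$, whose modulus is at most $B^{-k|S|}$. The remaining factor is an advantage covered by Lemma \ref{reduction}. Each $S$ thus contributes a negligible amount, and there are at most $(M+1)^J$ such sets. The total advantage is $O(N^{-c_0J/2})$ for every $J$, so it is negligible.

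Next replace the villages by their surrogates one at a time, hard-wiring the data of the other villages. Since $V\le N$, the advantage for the whole sample is negligible, uniformly in $\theta$. For fixed $\theta$ and $w_N$, the event $\{q\in\hat C,\ |\hat C|\le w_N\}$ is decided by a circuit of polynomial size, because comparisons of a fixed real number with rationals of polynomial length can be hard-wired. Its probabilities in the two models thus differ by $o(1)$. Averaging over $q$ and applying Lemma \ref{surrogate} completes the proof.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Let $\theta$ be the true value. With $j$ running over the first layer and $i$ over the second, put
\[
R=\sum_jz^{s_j},\qquad Z=\sum_j(1-X_j),\qquad W=\sum_{i:K_i\ge1}z^{K_i}.
\]

\emph{Step 1: with probability tending to one, either $R\ge N^r$, or}
\begin{equation}\label{caseB}
Z\le2N^r\quad\text{and}\quad W\ge N^{2a}/(\log N)^3 .
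\end{equation}
By Chebyshev's inequality, $P(R<N^r,\ Z>2N^r)\le N^{-r}$. It remains to bound the probability of
\[
\mathcal E=\{R<N^r,\ Z\le2N^r,\ W<N^{2a}/(\log N)^3\},
\]
which I regard as a fixed set of values of $(G,X)$. Let $I$ be an interval of length $N^{-a}\log N$ that contains $q$ and lies in its range. Hold $p$ fixed, and consider the Fisher information at a point $1-\tilde z\in I$, for $(G,X)\in\mathcal E$.

Given $G$, the information in $X$ is at most $C\sum_js_j^2\tilde z^{s_j}\le C(D^2R+1)$. Here I use $\tilde z^s\le2z^s$ for $s\le D$, and $\tilde z^s\le N^{-3}$ for $s>D$. Given $(G,X)$, the outcomes of different agents are independent. Each of the $Z$ uninformed first-layer agents contributes at most $C$. A second-layer agent with $K_i\ge1$ contributes at most $CK_i^2\tilde z^{2K_i}\le Cz^{K_i}$. Nobody else contributes. By \eqref{CS} and $r<2a$, for every $q'\in I$ and every event $\mathcal A$ concerning the data,
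\[
|P_q(\mathcal E\cap\mathcal A)-P_{q'}(\mathcal E\cap\mathcal A)|
\le C|I|\big(D^2N^r+N^{2a}/(\log N)^3\big)^{1/2}=o(1).
\]
Let $\tilde C$ be a procedure that attains the exponent $a$, and let $\mathcal A$ be the event that $q'\notin\tilde C$ or $|\tilde C|>N^{-a}$. Then $P_{q'}(\mathcal A)=o(1)$, and so
\[
P_q(\mathcal E)\le P_q(q'\in\tilde C,\ |\tilde C|\le N^{-a})+o(1).
\]
Averaging over $q'\in I$, as in \citet{Pratt}, gives $P_q(\mathcal E)\le1/\log N+o(1)$.

\emph{Step 2: networks with $R\ge N^r$.} Condition on such a network, and let $N_s$ be the number of first-layer agents with $s_j=s$. Those with $s_j>D$ contribute $o(1)$ to $R$. Hence some $s\le D$ satisfies $N_s\pi\ge y$, where $\pi=z^s$ and $y=N^r/(2D)$. By Assumption 5, $\hat p-p=O_P(N^{-1/2})$.

If $\pi\ge y^{-1/3}$, then $1-\bar Y_{s,2}/\hat p$ estimates $\pi$ with relative error $O_P(\pi^{-1}N_s^{-1/2})=O_P(y^{-1/3})$.

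If $\pi<y^{-1/3}$, use period 3. The number of these agents with $X_j=0$ is $N_s\pi(1+O_P(y^{-1/2}))$. Given $X$, each of them joins in period 3 independently, with probability between $p(1-\pi)$ and $p$. So $\bar Y_{s,3}/\hat p$ estimates $\pi$ with relative error $O_P(\pi+y^{-1/2})=O_P(y^{-1/3})$.

Taking an $s$-th root does not increase a relative error. One of the candidates \eqref{first} thus has error $O_P(D^{1/3}N^{-\delta/5})=o_P(h)$.

\emph{Step 3: the event \eqref{caseB}.} Let $\lambda_0=-\log z$ and $\xi_j^0=\lambda_0(1-X_j)$. On \eqref{caseB} this point satisfies the constraints, and it gives $u_i=\lambda_0K_i$. Define
\[
\Psi_i=e^{-\hat u_i}-e^{-u_i}+e^{-u_i}(\hat u_i-u_i)\ge0,\qquad
\varepsilon_i=Y_i-p(1-e^{-u_i}).
\]
From now on, sums over $i$ run over retained agents. Rearranging $\hat Q(\hat\lambda,\hat\xi)\le\hat Q(\lambda_0,\xi^0)+1$ and using $|\hat u_i-u_i|\le\lambda_+D$ yields
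\[
\hat p\sum_i\Psi_i\le1+\lambda_+DN|\hat p-p|
+(\hat\lambda-\lambda_0)\sum_i\deg_i\varepsilon_i
-\sum_j(\hat\xi_j-\xi_j^0)\sum_{i\sim j}\varepsilon_i ,
\]
where $\deg_i\le D$ counts first-layer neighbours. Given $(G,X)$, the $\varepsilon_i$ are independent, centred and bounded. By Hoeffding's inequality, with probability tending to one,
\[
N|\hat p-p|,\qquad D^{-1}\Big|\sum_i\deg_i\varepsilon_i\Big|,\qquad\max_j\Big|\sum_{i\sim j}\varepsilon_i\Big|
\]
are all at most $\sqrt N\log N$. Since $\sum_j|\hat\xi_j-\xi_j^0|\le4\lambda_+N^r$, it follows that $\sum_i\Psi_i\le CN^{1/2+r}\log N$.

For $x\ge0$, both $e^{-x}-1+x$ and $1-(1+x)e^{-x}$ are at least $c\min\{1,x^2\}$. Therefore
\[
\Psi_i\ge c\max\{e^{-u_i},e^{-\hat u_i}\}\min\{1,(\hat u_i-u_i)^2\}.
\]
Call $i$ \emph{good} if $|\hat u_i-u_i|\le h$. Because $\frac12+r+2b'<2a$,
\begin{equation}\label{bad}
\sum_{i\text{ not good}}\max\{e^{-u_i},e^{-\hat u_i}\}\le CN^{1/2+r+2b'}\log N=o\big(N^{2a}/(\log N)^4\big).
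\end{equation}

The agents who were not retained contribute at most $N(1-q^2)^D=o(1)$ to the expectation of $W$, since the $X_j$ are independent given $G$ and $E[z^{X_j}\mid G]\le1-q^2$. With probability tending to one they contribute at most one to $W$. By \eqref{caseB}, there is then a $K\in\{1,\dots,D\}$ such that the retained agents with $K_i=K$ have $\sum e^{-u_i}\ge cN^{2a}/(\log N)^4$. By \eqref{bad}, the good agents among them satisfy a bound of the same form for $\sum e^{-\hat u_i}$. Their fitted values exceed $\lambda_-/2$ and lie within $2h$ of one another.

The maximum of \eqref{window} thus exceeds the left side of \eqref{bad}, so the window around $i^*$ contains a good agent $i'$. Hence $|\hat u_{i^*}-\lambda_0K_{i'}|\le3h$. Since $\hat u_{i^*}\ge\lambda_-/2>3h$, we have $1\le K_{i'}\le D$. The candidate $\exp(-\hat u_{i^*}/K_{i'})$ is therefore within $3h$ of $z$.

By the three steps, some candidate is within $3h$ of the truth with probability tending to one. As $3h=o(N^{-b}/D)$, the reported set then contains $q$.
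\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
The lower bound is Theorem \ref{easy} if $a>\frac14$. Otherwise it is attained by $\hat C=[0,1]$. For the upper bound, fix $T\ge3$ and any $v$ with $(4a-1)_+<v<1$. Then $a<\frac v2+\frac{1-v}4$, and by \eqref{quarter} some $\theta_0$ satisfies $a<\frac v2+(1-v)\kappa(\theta_0)$. On the design of Theorem \ref{hard} the MLE attains the exponent $a$. By part (iii) and $Vn=N^{v+o(1)}$, no feasible procedure attains an exponent above $v/2$. Let $v$ decrease to $(4a-1)_+$.
\end{proof}

\end{document}
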